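\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\eps}{\epsilon}
\newcommand{\Nst}{N_{\mathrm{st}}}
\newcommand{\Nad}{N_{\mathrm{ad}}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tail}{tail}

\title{The cost of learning the subspace of variation from inexact function values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
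We study constrained global optimization of an $L$-Lipschitz function on $\R^D$ that varies only along an unknown subspace of dimension at most $d$. Feasible sets lie in a ball of radius $R$, the function may be evaluated anywhere, and each value has an error of at most $\eta$. No nondegeneracy is assumed. We give an explicit randomized algorithm that builds a $d$-dimensional model whose minimizers are $\eps$-optimal on every feasible set. It requires $\eps/\eta$ to be at least of order $d\log^{3/2}(2dLR/\eps)$, a quantity independent of $D$. For fixed $d$, it uses $D+(LR/\eps)^d$ values up to logarithmic factors, which is optimal. We then fix $d$ and a ratio $\eps/\eta>6$, and determine the number of values needed per ambient dimension as $D\to\infty$, up to powers of $\log(LR/\eta)$. If the error is a fixed function of the point, as for an objective that is only approximately low-dimensional, this number is polylogarithmic. If errors may be chosen adaptively, it is $(LR/\eta)^{d/m}$ whenever $4m-2<\eps/\eta<4m+2$ for an integer $m\ge2$.
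\end{abstract}

\begin{center}
\textbf{Keywords:} global optimization, functions with low effective dimension, active subspaces, inexact evaluations, evaluation complexity.
\end{center}

\section{Introduction}

Let $\B\subset\R^D$ be the closed ball of radius $R$ about the origin. We are interested in the problem
\begin{equation}\tag{P}\label{P}
\min_{x\in X} f(x),\qquad X\subseteq\B,
\end{equation}
where $f:\R^D\to\R$ is Lipschitz, possibly nonconvex, and has \emph{low effective dimension}: it depends only on the projection of $x$ onto an unknown subspace of dimension at most $d$.

Cartis, Liang, Massart and Otemissov \cite{CLMO} treat the unconstrained problem by learning this subspace from sampled gradients. Their sample bound grows with the inverse of the smallest nonzero eigenvalue of $\E[\nabla f\nabla f^T]$, which is arbitrarily small for objectives with narrow wells. Their analysis also needs the structure to be exact, since an arbitrarily small uniform perturbation of $f$ can change its gradients completely. They end by asking how the cost of sampling trades off against the cost of the reduced problems. The treatment of objectives that are only approximately low-dimensional was raised as an open direction in \cite{CO}. We address these issues together through the following question.
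\begin{center}
\emph{How many inexact function values does it cost, in the worst case,\\ not to know the subspace of variation?}
\end{center}
As in \cite{CLMO}, we first learn and then optimize. The evaluations are used to build a model $\hat f:\B\to\R$, and \eqref{P} is replaced by the reduced problem
\begin{equation}\tag{RP}\label{RP}
\min_{x\in X}\hat f(x),
\end{equation}
which needs no further evaluations.

\begin{definition}
A model $\hat f$ is \emph{$\eps$-successful} if, for all $x,x'\in\B$, $\hat f(x)\le\hat f(x')$ implies $f(x)\le f(x')+\eps$.
\end{definition}

Equivalently, for every $X\subseteq\B$, every solution of \eqref{RP} is a global $\eps$-minimizer of \eqref{P}. A sufficient condition is $\sup_\B|\hat f-f|\le\eps/2$, and all our upper bounds establish this stronger property.

\subsection{Related work}

Random embeddings solve the unconstrained problem without learning the subspace \cite{Wang,CO}, and have been extended to approximately low-dimensional objectives \cite{Qian}. Under constraints, their probability of success depends on $D$ \cite{CMO}.

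Active subspace methods \cite{Constantine,CLMO} and the finite-difference methods of \cite{FSV,TC,DKC} do learn the subspace. Their recovery guarantees require a spectral gap or a lower bound on the nonzero eigenvalues of $\E[\nabla f\nabla f^T]$. For $d=1$, this can be replaced by a sign condition on the ridge direction \cite{Cohen}. Some such condition is needed if evaluations are confined to $\B$, because a ridge function can vanish outside an exponentially small cap \cite{FSV,MUV}. We therefore allow evaluations anywhere in $\R^D$, as \cite{CLMO} does.

The closest results that tolerate errors come from learning theory. De, Mossel and Neeman \cite{DMN1,DMN2} test for low effective dimension with a number of queries independent of $D$, without producing the subspace. Diakonikolas, Kane, Kontonis, Tzamos and Zarifis \cite{DKKTZ} use smoothed gradients to learn such functions agnostically, with a number of queries polynomial in $D$. These works measure error on average under a Gaussian distribution, which does not control the global minimum. Liu \cite{Liu} recovers sums of ridge functions uniformly, for errors that are inverse polynomial in $D$. We know of no earlier uniform guarantee that dispenses with nondegeneracy, tolerates errors independent of $D$, and has a cost additive in $D$.

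Several of our tools are borrowed. The rank-one rescaling in Section~\ref{sec:alg} is in the spirit of Shor's space dilation \cite{Shor}. Section~\ref{sec:static} uses the rank test and the estimate of gradient inner products of \cite{DMN1}, and averages over sampled translates as in \cite{CS}. Hiding information by returning typical values is the idea behind the lower bounds of \cite{SV,RL}. Section~\ref{sec:upper} combines an entropy argument of the kind used in \cite{RT} with the self-averaging of random projections \cite{DF}.

\subsection{Contributions}

All results assume that $d$, the Lipschitz constant $L$ and the error bound $\eta$ are known, and that $f$ can be evaluated outside $\B$. Put $\Lambda=LR/\eta$.
\begin{itemize}
\item If $\eps/\eta\ge Cd\log^{3/2}(2dLR/\eps)$, an explicit algorithm returns an $\eps$-successful model of effective dimension at most $d$. For fixed $d$, it uses $D+(LR/\eps)^d$ evaluations up to powers of $\log(2LR/\eps)$; see Theorem~\ref{thm:alg}. Both terms are needed even when $\eta=0$; see Corollary~\ref{cor:exact}.
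\item Fix $d$ and $\eps/\eta>6$. If the error is a fixed function of the point, then $O(\log^{11}\Lambda)$ evaluations per ambient dimension suffice as $D\to\infty$; see Theorem~\ref{thm:static}.
\item Fix $d$ and $\eps/\eta\in(4m-2,4m+2)$, with $m\ge2$ an integer. If errors may depend on earlier queries, the number of evaluations per ambient dimension, as $D\to\infty$, is $\Lambda^{d/m}$ up to powers of $\log\Lambda$; see Theorems~\ref{thm:lower} and~\ref{thm:upper}.
\end{itemize}
Thus a perturbed objective and an adversarial evaluator have very different costs, and for the latter the exponent is a step function of the accuracy. The upper bounds in the last two items count evaluations only, and they include a very large additive term that does not depend on $D$.

\subsection{Paper outline and notation}

Section~\ref{sec:prelim} describes the setting, and Section~\ref{sec:alg} presents the algorithm. Section~\ref{sec:static} treats approximately low-dimensional objectives. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds for adaptive errors.

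We write $\|\cdot\|$ for the Euclidean and operator norms, $\N_\sigma$ for $\N(0,\sigma^2I_D)$, and $\zeta,\zeta'$ for standard Gaussian vectors, independent unless stated otherwise. Positive constants $c,C$ may change from line to line. They are absolute unless stated otherwise.

\section{Functions with low effective dimensionality and inexact evaluations}\label{sec:prelim}

\begin{assumption}\label{ass:f}
We have $f(x)=g(U^Tx)$, where $U\in\R^{D\times d}$ has orthonormal columns and $g:\R^d\to\R$ is $L$-Lipschitz. Both $U$ and $g$ are unknown.
\end{assumption}

\begin{assumption}\label{ass:oracle}
The $j$th query $x_j\in\R^D$ returns a number $y_j$ with $|y_j-f(x_j)|\le\eta$. The errors are \emph{static} if $y_j=\tilde f(x_j)$ for a fixed Borel function $\tilde f$. They are \emph{adaptive} if $y_j$ may depend on $f$ and on $x_1,\dots,x_j$.
\end{assumption}

These assumptions hold throughout. Static errors describe an objective $\tilde f$ that is uniformly within $\eta$ of a low-dimensional one. An $\eps$-minimizer of $f$ is then an $(\eps+2\eta)$-minimizer of $\tilde f$.

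\begin{definition}
We denote by $\Nst(D)$ the least $N$ such that some randomized algorithm, making at most $N$ queries, returns an $\eps$-successful model with probability at least $2/3$, for every $f$ and all static errors. We define $\Nad(D)$ in the same way for adaptive errors.
\end{definition}

By rescaling, \emph{we take $L=R=1$ from now on}, so that $\Lambda=1/\eta$. We use the following standard facts \cite{BLM,Vershynin}.
\begin{enumerate}[label=(G\arabic*)]
\item If $F$ is $\lambda$-Lipschitz, then $\Prob[F(\zeta)\ge\E F(\zeta)+\lambda t]\le e^{-t^2/2}$. The singular values of an $n\times k$ standard Gaussian matrix, $n\ge k$, are within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$.
\item If $F$ has at most linear growth, then $x\mapsto\E F(x+s\zeta)$ has gradient $s^{-1}\E[F(x+s\zeta)\zeta]$. Its norm is at most $\sup|F|/s$.
\item (Poincar\'e inequality) $\operatorname{Var}F(\sigma\zeta)\le\sigma^2\E\|\nabla F(\sigma\zeta)\|^2$.
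\item In $\R^k$, for $s<s'$, the density of $\N(a,s^2I)$ is at most $(s'/s)^k\exp\big(\|a\|^2/(2s'^2-2s^2)\big)$ times that of $\N(0,s'^2I)$.
\end{enumerate}

\section{Estimating the subspace from inexact values}\label{sec:alg}

With errors comparable to $\eps$, a gradient estimate is far less accurate than the subspace we need. Our algorithm therefore never commits to a direction. It maintains a matrix $S$ and looks for a point at which the Gaussian perturbation $S\zeta$ changes $f$ appreciably. If it finds one, it estimates a smoothed gradient nearby and halves $S$ along it. The search costs a number of evaluations independent of $D$, and few gradients are needed.

For $0<\eps\le1$, set
\[
\Delta=\frac{\eps}{16},\quad s_0=\frac{\Delta}{200\sqrt d},\quad J=\log\frac1{s_0},\quad \ell=dJ,\quad n_0=\lceil8\ell\rceil,
\]
\[
\tau=\frac1{64\sqrt d\,J},\qquad \omega=\frac{\tau}{10\sqrt{n_0}},\qquad \bar\eta=\frac{\Delta\omega}{12}.
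\]
Note that $J>8$ and $\bar\eta\ge c\eps/(dJ^{3/2})$. The sample sizes are
\[
M=\lceil\ell(C/\eps)^d\rceil,\quad n_1=\lceil C\ell\rceil,\quad n_2=\lceil C\tau^{-2}\log\ell\rceil,\quad n_3=\lceil C\omega^{-2}D\log\ell\rceil.
\]

\medskip\noindent\textbf{Algorithm 1.} Set $S=2I_D$. Repeat Steps 1--4 at most $n_0$ times, then go to Step 5.
\begin{enumerate}
\item Draw $z_1,\dots,z_M$ from $\N(0,I_D/d)$ and query them, obtaining $y_1,\dots,y_M$. Define
\[
\phi_i(x)=\min\{1,|f(x)-y_i|/\Delta\}.
\]
Below, each value of $\phi_i$ is computed from one inexact value of $f$.
\item Estimate each $\mu_i=\E\phi_i(z_i+S\zeta)$ by an average of $n_1$ samples. If all estimates are at most $1/8$, go to Step 5.
\item Choose $i$ whose estimate exceeds $1/8$. Draw $n_2$ pairs $(s,\zeta')$, with $\log s$ uniform on $[-J,0]$. For each pair, use an average of $n_3$ samples to estimate
\[
v(s,\zeta')=\E_\zeta\big[\phi_i\big(z_i+sS(\zeta'+\zeta)\big)\,\zeta\big].
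\]
\item Normalize the estimate of largest norm to a unit vector $w$. Replace $S$ by $S(I-\frac12ww^T)$.
\item Let $\hat U$ contain the left singular vectors of $S$ for its $d$ smallest singular values. Query an $(\eps/8)$-net of $\B\cap\range(\hat U)$ of size at most $(C/\eps)^d$. Let $\hat f(x)$ be the answer at the net point nearest to $\hat U\hat U^Tx$.
\end{enumerate}

Throughout, $S$ is invertible and $\|S\|\le2$. The first two lemmas describe the two outcomes of Step 2.

\begin{lemma}\label{lem:stop}
Suppose that $|y_i-f(z_i)|\le\bar\eta$ and $\mu_i\le5/32$ for all $i$, and that every point of the unit ball of $\R^d$ is within $\Delta/32$ of some $U^Tz_i$. If $x,x'\in\B$ and $x'-x=St$ with $\|t\|\le1$, then $|f(x)-f(x')|\le\eps/4$.
\end{lemma}

\begin{proof}
Choose $i$ with $\|U^T(x-z_i)\|\le\Delta/32$. Then $\E\phi_i(x+S\zeta)\le3/16$ and $|y_i-f(x)|\le\Delta$. Hence $|f(x+S\zeta)-f(x)|\le2\Delta$ with probability at least $13/16$. The same holds for $x'$.

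The laws of $x+S\zeta$ and $x'+S\zeta$ are at total variation distance at most $\|t\|/\sqrt{2\pi}<0.4$. Since $3/16+3/16+0.4<1$, some value of $f$ is within $2\Delta$ of both $f(x)$ and $f(x')$.
\end{proof}

\begin{lemma}\label{lem:grad}
Suppose that $|y_i-f(z_i)|\le\bar\eta$ and $\mu_i\ge3/32$. Then each vector $v=v(s,\zeta')$ has the form $S^TUb$ with $\|b\|\le1/\Delta$, and $\Prob[\|v\|\ge\tau]\ge3\tau^2$.
\end{lemma}

\begin{proof}
The function $\phi_i$ is a $(1/\Delta)$-Lipschitz function of $U^Tx$. By (G2),
\[
v=s\,S^T\E_\zeta\nabla\phi_i\big(z_i+sS(\zeta'+\zeta)\big),\qquad\|v\|\le1,
\]
which gives the first claim. Let $a(s)=\E\phi_i(z_i+sS(\zeta'+\zeta))$. Then $a(1/\sqrt2)=\mu_i\ge3/32$, while $a(s_0)\le(\bar\eta+2\sqrt{2d}\,s_0)/\Delta\le1/32$.

The vectors $\zeta,\zeta'$ play symmetric roles, and $v$ lies in a fixed $d$-dimensional subspace. Therefore
\[
s\,a'(s)=2\,\E\langle v(s,\zeta'),\zeta'\rangle\le2\sqrt d\,\big(\E_{\zeta'}\|v(s,\zeta')\|^2\big)^{1/2}.
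\]
Integrating against $ds/s$ and applying the Cauchy--Schwarz inequality gives $1/16\le2\sqrt d\,J(\E\|v\|^2)^{1/2}$. Thus $\E\|v\|^2\ge4\tau^2$, and the second claim follows from $\|v\|\le1$.
\end{proof}

The analysis uses the error bound only through the following event, which is certain if $\eta\le\bar\eta$.
\begin{enumerate}[label=(E)]
\item The answers in Steps 1 and 5 have error at most $\bar\eta$. In each average of Steps 2 and 3, the root-mean-square error of the values of $\phi_i$ is at most $\omega/6$.
\end{enumerate}

\begin{lemma}\label{lem:est}
Outside an event of probability $1/10$, (E) implies the following at every iteration:
\begin{enumerate}[label=(\alph*)]
\item the points $U^Tz_i$ have the covering property of Lemma~\ref{lem:stop};
\item the estimates in Step 2 are accurate to $1/32$, and those in Step 3 to $\omega$;
\item if Step 3 is executed, one of its pairs has $\|v\|\ge\tau$.
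\end{enumerate}
\end{lemma}

\begin{proof}
(a) Under $\N(0,I_d/d)$, a ball of radius $\Delta/64$ centred in the unit ball has probability at least $(c\eps)^d$. Take a union bound over a $(\Delta/64)$-net and over the iterations.

(b) In Step 2, Hoeffding's inequality bounds all sampling errors by $1/64$, because $\log(Mn_0)=O(\ell)$. Evaluation errors add at most $\omega/6\le1/64$.

In Step 3, each one-dimensional projection of an exact sample is dominated in absolute value by a standard normal variable. The sub-Gaussian tail bound and a net of the sphere of size $5^D$ bound the sampling error by $O(\sqrt{(D+t)/n_3})$, with probability $1-e^{-t}$. For $t=\log(100n_0n_2)$ this is at most $\omega/2$.

Now let $Z$ be the $n_3\times D$ matrix of Gaussian samples, and $e$ the vector of errors in the values of $\phi_i$. By (G1), we may assume $\|Z\|\le3\sqrt{n_3}$. However $e$ depends on $Z$, it changes the average by $\|Z^Te\|/n_3\le3\cdot\omega/6=\omega/2$.

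(c) By (b), the chosen index has $\mu_i\ge3/32$. By Lemma~\ref{lem:grad}, all $n_2$ pairs fail with probability at most $e^{-3\tau^2n_2}\le1/(100n_0)$.
\end{proof}

\begin{theorem}\label{thm:alg}
Let Assumptions~\ref{ass:f} and~\ref{ass:oracle} hold, with static or adaptive errors. Let $0<\eps\le1$ and
\[
\eta\le\frac{c\,\eps}{d\log^{3/2}(2d/\eps)}.
\]
Algorithm 1 makes at most $C\ell^7D+\ell^3(C/\eps)^d$ queries, where $\ell=O(d\log(2d/\eps))$. With probability at least $9/10$, for all $x\in\B$,
\[
|f(x)-f(\hat U\hat U^Tx)|\le\eps/4\qquad\text{and}\qquad|f(x)-\hat f(x)|\le\eps/2.
\]
\end{theorem}

\begin{proof}
The number of queries is at most $n_0(M+Mn_1+n_2n_3)+(C/\eps)^d$. The stated bound follows from $\tau^{-2}=O(\ell^2)$ and $\omega^{-2}=O(\ell^3)$. For small $c$ we have $\eta\le\bar\eta$, so we may assume the conclusions of Lemma~\ref{lem:est}.

Consider one update, and let $v$ be the exact vector whose estimate was selected. The estimate has norm at least $\tau-\omega$. Hence $\|v\|\ge0.8\tau$, and the angle $\vartheta$ between $w$ and $v$ satisfies $\sin^2\vartheta\le1/(81n_0)$. Put $A=S^TU$. The update replaces $A^TA$ by $A^TA-\frac34A^Tww^TA$.

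\emph{The number of updates.} Let $\theta=0.8\tau\Delta$. By Lemma~\ref{lem:grad}, $v=Ab$ with $\theta\|b\|\le\|v\|$. The Cauchy--Schwarz inequality gives
\[
w^TA(\theta^2I+A^TA)^{-1}A^Tw\ \ge\ \frac{\langle w,v\rangle^2}{\theta^2\|b\|^2+\|v\|^2}\ \ge\ \frac{\cos^2\vartheta}{2}\ \ge\ 0.49 .
\]
By the matrix determinant lemma, the update multiplies $\det(\theta^2I+A^TA)$ by at most $2/3$. This determinant starts at $(\theta^2+4)^d$ and is always at least $\theta^{2d}$. Since $1+4/\theta^2=1+0.64J^2e^{2J}\le e^{3J}$, there are at most $3\ell/\log(3/2)<n_0$ updates. The algorithm therefore leaves the loop through Step 2, and Lemma~\ref{lem:stop} applies to the final $S$.

\emph{The singular values of $S$.} Since $v\in\range(A)$, each update multiplies $\det(A^TA)$ by at most
\[
1-\tfrac34\cos^2\vartheta\le\tfrac14e^{1/(27n_0)}.
\]
After $k$ updates, $\det(A^TA/4)^{1/2}\le2^{-k}e^{1/54}$. By interlacing, the left side is at least the product of the $d$ smallest singular values of $S/2$. The product of all singular values of $S/2$ is $2^{-k}$, and each is at most $1$. So the other $D-d$ are each at least $e^{-1/54}>1/2$.

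Consequently, for $x\in\B$, we have $x-\hat U\hat U^Tx=St$ with $\|t\|\le1$. Lemma~\ref{lem:stop} gives the first inequality. The error of $\hat f$ is then at most $\eps/4+\eps/8+\bar\eta\le\eps/2$.
\end{proof}

\section{Objectives that are approximately low-dimensional}\label{sec:static}

We now remove the logarithmic gap between $\eps$ and $\eta$ for static errors. Averaging $\tilde f$ over long translations orthogonal to $U$ would make it almost exactly low-dimensional. We cannot recognize such translations. We can, however, test whether a given average is low-dimensional, at a cost independent of $D$. The test controls the average only at typical Gaussian points, so we first check that Algorithm 1 needs no more.

In this section, we perturb each query of Step 5 by an independent $\N_{\varrho_0}$ vector, where $\varrho_0=\Delta/(C\sqrt\ell)$. With probability $0.99$, this changes all these values by at most $\Delta$, which the last line of the preceding proof allows. We attach a \emph{scale} $\varrho\le3$ to each query, with
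\[
\varrho^2=1/d,\qquad 1/d+4,\qquad 1/d+8s^2,\qquad \varrho_0^2
\]
in Steps 1, 2, 3 and 5 respectively. Let $\nu$ be the following law of a pair $(\varrho,x)$. Draw $\varrho$ from the equal mixture of these four laws and the point mass at $1$, and then draw $x$ from $\N_\varrho$.

\begin{lemma}\label{lem:typical}
There are $\beta_0=e^{-C\ell}$ and $\beta_1>0$, independent of $D$, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item If each query has error above $\bar\eta$ with probability at most $\beta_0$, then (E) holds with probability at least $0.99$.
\item If $\nu(\mathcal A)\le\beta_1$, then each query $(\varrho,x)$ lies in $\mathcal A$ with probability at most $\beta_0/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $0\le\phi_i\le1$, an average satisfies (E) if at most a fraction $(\omega/12)^2$ of its queries have error above $\bar\eta$. There are $e^{O(\ell)}$ averages, and $e^{O(\ell)}$ queries in Steps 1 and 5. Apply Markov's inequality and a union bound.

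(b) Condition on $S$ and $\varrho$, and fix an index $i$. The corresponding point in Steps 1--3 is a centred Gaussian whose covariance $\Sigma$ satisfies $\varrho^2SS^T/4\preceq\Sigma\preceq\varrho^2I$. Its density relative to $\N_\varrho$ is at most $|\det(S/2)|^{-1}\le2^{n_0}$. Summing over $i$ bounds the probability by $5M2^{n_0}\beta_1$.

In Step 5, the query has law $\N(x_0,\varrho_0^2I)$ with $\|x_0\|\le1$. The Cauchy--Schwarz inequality bounds the probability by $(5\beta_1e^{1/\varrho_0^2})^{1/2}$. It remains to take $\beta_1$ small.
\end{proof}

\begin{theorem}\label{thm:static}
Fix $d$ and $\alpha>6$, and let $\eps=\alpha\eta$. For all sufficiently large $\Lambda$ and all $D\ge d$,
\[
\Nst(D)\le C_{d,\alpha}\,D\log^{11}\Lambda+C_{d,\alpha,\Lambda}.
\]
\end{theorem}

\begin{proof}
Constants may depend on $d$ and $\alpha$. Let $\gamma=\eta\min\{1,(\alpha-6)/14\}$, $r=\gamma/\sqrt d$ and $L'=1+\eta/r$. We shall run Algorithm 1, after rescaling, on an $L'$-Lipschitz function with accuracy $2\gamma$. Let $\bar\eta,\beta_0,\beta_1,\nu$ refer to that run. Then $c\eta/\log^{3/2}\Lambda\le\bar\eta\le\gamma$ and $\log(1/\beta_0)=O(\log\Lambda)$.

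We choose parameters $\sigma,1/\beta,n,n',n''$ in this order. Each is sufficiently large in terms of $d,\alpha,\Lambda$ and its predecessors. None depends on $D$.

\emph{Step 1: candidate averages.} Draw a pool of $n'$ vectors from $\N_n$. Each $n$-element subset $\{t_1,\dots,t_n\}$ defines
\[
F(x)=\frac1n\sum_{i=1}^n\tilde f(x+t_i),\qquad G(x)=\E F(x+r\zeta),\qquad \mathbf C=\E_{x\sim\N_\sigma}\big[\nabla G(x)\nabla G(x)^T\big].
\]
Applying (G2) to $\tilde f-f$ shows that $G$ is $L'$-Lipschitz. Let $\tail(\mathbf C)$ be the sum of all but the $d$ largest eigenvalues of $\mathbf C$.

The \emph{reference subset} consists of the first $n$ vectors of the pool with $\|U^Tt\|\le\gamma$. It exists with probability $0.99$. Let $\Pi=I-UU^T$. For these vectors, $\Pi t_i$ is still Gaussian and independent of $U^Tt_i$.

For fixed $x$, the vector $\Pi\nabla G(x)$ is then an average of $n$ independent copies of a vector of norm at most $L'$. Only $\tilde f-f$ contributes to it. By (G2) on $\range(\Pi)$, its mean has norm at most $\eta/n$. Hence
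\[
\E\tail(\mathbf C)\le\E\|\Pi\nabla G(x)\|^2\le\eta^2/n^2+L'^2/n.
\]
With probability $0.99$, the reference subset therefore has $\tail(\mathbf C)\le n^{-1/2}$.

\emph{Step 2: tests.} Draw $n''$ base points $z$ from $\N_\sigma$. Put $c_\varrho=\sqrt{1-\varrho^2/\sigma^2}$ and $p_1=\Prob[\|U^Tz\|\le\gamma]$. The number $p_1\ge c(\gamma/\sigma)^d$ depends on neither $U$ nor $D$. For each subset we perform the following tests, where either outcome is allowed in the cases not listed.
\begin{enumerate}[label=(T\arabic*)]
\item Accept if $\tail(\mathbf C)\le n^{-1/2}$. Reject if $\tail(\mathbf C)>\beta^2/\sigma^2$.
\item Let $\mathcal B=\{x:\max_i|\tilde f(x+t_i)-\tilde f(x)|>2\eta+\gamma\}$. Accept if $\mathcal B$ is empty. Reject if $\N_\sigma(\mathcal B)>\beta^2$.
\item For each base point $z$, accept $z$ if $|G(c_1z+x)-\tilde f(x)|\le2\eta+3\gamma$ for all $x$. Reject $z$ if this difference exceeds $2\eta+4\gamma$ on a set of $\N_1$-measure above $\beta$.
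\end{enumerate}
We claim that all tests can be performed correctly, with probability $0.99$, using a number of queries independent of $D$. For (T2) and (T3) direct sampling suffices, since $|F(x+r\zeta)-F(x)|\le r\|U^T\zeta\|+2\eta$.

For (T1), let $\mathcal V$ be the expected Gram determinant of the gradients of $G$ at $d+1$ independent points from $\N_\sigma$. By the Cauchy--Binet formula, $\mathcal V=\sum\lambda_{i_0}\cdots\lambda_{i_d}$. Here the $\lambda_i$ are the eigenvalues of $\mathbf C$, and the sum is over ordered tuples of distinct indices. Thus
\[
\tail(\mathbf C)^{d+1}\le\mathcal V\le(d+1)L'^{2d}\tail(\mathbf C),
\]
and it suffices to estimate $\mathcal V$. If $\zeta,\zeta'$ have cross-covariance $\lambda I$, the Hermite expansion gives
\[
\Big|\operatorname{Cov}\big(F(x+r\zeta),F(x'+r\zeta')\big)-\lambda r^2\langle\nabla G(x),\nabla G(x')\rangle\Big|\le\lambda^2(r+\eta)^2.
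\]
Taking $\lambda$ small, we can estimate the inner products, and hence $\mathcal V$, to any fixed accuracy at a cost independent of $D$. This proves the claim.

Select a subset that passes (T1) and (T2), and for which at least a fraction $p_1/2$ of the base points pass (T3). Choose one of those base points uniformly at random. Such a subset exists with high probability: the reference subset passes (T1) and (T2), and passes (T3) whenever $\|U^Tz\|\le\gamma$.

\emph{Step 3: the selected function.} Consider any subset to which the rejection cases of (T1) and (T2) do not apply. Let $U'$ contain the $d$ leading eigenvectors of $\mathbf C$. Let $f_1$ be the conditional expectation of $G$ given $U'^Tx$ under $\N_\sigma$. It is $L'$-Lipschitz, and $\E_{\N_\sigma}(G-f_1)^2\le\beta^2$ by (G3). Call $z$ \emph{good} if
\[
\|U'^Tz\|\le\sigma^{3/2}\qquad\text{and}\qquad\E_{(\varrho,x)\sim\nu}\big[\big((G-f_1)^2+\mathbf 1_{\mathcal B}\big)(c_\varrho z+x)\big]\le\beta.
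\]
Since $c_\varrho z+x$ has law $\N_\sigma$, a base point fails to be good with probability at most $e^{-\sigma/3}+2\beta\le p_1/400$. As $n''$ is chosen last, with probability $0.99$ at most a fraction $p_1/200$ fail, for all these subsets simultaneously. The selected $z$ is then good with probability $0.99$.

Define $f'(x)=f_1(z+x)$, an $L'$-Lipschitz function of effective dimension at most $d$. Since $1-c_\varrho\le9/\sigma^2$, we have $|f_1(c_\varrho z+x)-f'(x)|\le9L'\sigma^{-1/2}\le\bar\eta/4$. By Markov's inequality, outside a set $\mathcal A$ with $\nu(\mathcal A)\le\beta(1+16/\bar\eta^2)$,
\begin{equation}\label{eq:sim}
c_\varrho z+x\notin\mathcal B\qquad\text{and}\qquad|G(c_\varrho z+x)-f'(x)|\le\bar\eta/2.
\end{equation}
Together with (T3), this gives $|f'-f|\le3\eta+5\gamma$ outside a set of $\N_1$-measure at most $\beta+5\nu(\mathcal A)$.

The function $f'-f$ is $(L'+1)$-Lipschitz and has effective dimension at most $2d$. If its modulus exceeded $3\eta+6\gamma$ at a point of $\B$, it would exceed $3\eta+5\gamma$ on a set of $\N_1$-measure at least $c\gamma^{2d}$. For small $\beta$, we conclude that $\sup_\B|f'-f|\le3\eta+6\gamma$.

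\emph{Step 4: learning $f'$.} Run Algorithm 1 on $f'$. Answer a query $(\varrho,x)$ by averaging independent samples of $\tilde f(c_\varrho z+x+t_i+r\zeta)$, with $i$ uniform in $\{1,\dots,n\}$. Their mean is $G(c_\varrho z+x)$.

When \eqref{eq:sim} holds, each sample is within $5\eta+\gamma+r\|U^T\zeta\|$ of $f(c_\varrho z+x)$, so it is sub-Gaussian with parameter $O(\eta)$. Hence $O((\eta/\bar\eta)^2\log(1/\beta_0))=O(\log^4\Lambda)$ samples give total error at most $\bar\eta$, with probability $1-\beta_0/2$.

Since $\nu(\mathcal A)\le\beta_1$, Lemma~\ref{lem:typical} and the proof of Theorem~\ref{thm:alg} give $\sup_\B|\hat f-f'|\le\gamma$. Thus $\sup_\B|\hat f-f|\le3\eta+7\gamma\le\eps/2$. The failure probabilities sum to less than $1/3$, and the cost that depends on $D$ is $O(D\log^7\Lambda\cdot\log^4\Lambda)$.
\end{proof}

\section{A lower bound for adaptive errors}\label{sec:lower}

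The hard function has a peak and a well, each built from terraces of widely different radii. At any one scale, its visible oscillation fits inside the error bound.

Let $m\ge1$, $q=(\Lambda/64)^{1/m}$ and $\rho_j=4\eta q^j$, so that $\rho_m=1/16$. Assume that $q$ exceeds a large absolute constant. Fix $u_0\in\R^d$ with $\|u_0\|=1/4$, let $\chi(t)=\min\{1,\max\{0,2-t\}\}$, and set
\begin{equation}\label{eq:hard}
\psi(t)=2\eta\sum_{j=0}^{m-1}\chi(t/\rho_j)+\eta\chi(t/\rho_m),\qquad g(u)=\psi(\|u-u_0\|)-\psi(\|u+u_0\|).
\end{equation}
Then $g$ is $\frac12$-Lipschitz, $g(\pm u_0)=\pm(2m+1)\eta$, and $g(u)=0$ for $\|u\|\le1/8$.

\begin{lemma}\label{lem:window}
For every $\mu\in\R^d$ and $s\ge0$ there is a number $y(\mu,s)$ such that
\[
\Prob\big[|g(\mu+s\zeta)-y(\mu,s)|>\eta\big]\le p:=\big(100\sqrt{\log q}/q\big)^d.
\]
\end{lemma}

\begin{proof}
Let $K=3\sqrt{d\log q}$, so that $\Prob[\|\zeta\|>K]\le q^{-d}$. Call $j\le m-1$ \emph{small} if $\rho_{j+1}\le4Ks$. The terms of $g$ with small index are supported in two balls of radius $8Ks/q$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so each of these balls has probability at most $(40\sqrt{\log q}/q)^d$.

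With probability at least $1-p$, the point $\mu+s\zeta$ therefore lies in the ball $B$ of radius $Ks$ about $\mu$, and all terms with small index vanish at it. It suffices to show that the sum of the other terms oscillates by at most $2\eta$ on $B$.

If all $j\le m-1$ are small, this sum lies in $[-\eta,\eta]$. Otherwise, let $j_0$ be the first index that is not small. Then $B$ has diameter less than $\rho_{j_0+1}/2$. The shells $\{\rho_j\le\|u\pm u_0\|\le2\rho_j\}$ with $j\ge j_0$ are at least that far apart. So at most one remaining term is nonconstant on $B$, and its oscillation is at most $2\eta$.
\end{proof}

Let $W\in\R^{d\times D}$ have independent $\N(0,1/D)$ entries, and put $f(x)=g(Wx)$. If $D\ge Cd$, then with probability $0.99$ the singular values of $W$ lie in $[1/2,2]$. In that case $f$ satisfies Assumption~\ref{ass:f} and $\min_\B f=-(2m+1)\eta$.

Suppose that a procedure observes $Wx$ at adaptively chosen points, which span a subspace $E$. By rotation invariance and induction, conditionally on the observations, the restriction of $W$ to $E^\perp$ still has its original Gaussian law.

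\begin{lemma}\label{lem:few}
Let $g$ be continuous with $g(\pm u_0)=\pm H$, and let $D\ge Cd$. Consider a deterministic procedure that makes at most $k\le D/10$ such observations.
\begin{enumerate}[label=(\alph*)]
\item If $\eps<2H$, a model that it returns is $\eps$-successful with probability at most $e^{-cD}$.
\item If $d(k+1)\le D/256$, a point $\hat x\in\B$ that it returns has $\|W\hat x\|>1/8$ with probability at most $e^{-cD}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Draw $W,W'$ independently given the observations. By (G1), except with probability $e^{-2cD}$, the map $x\mapsto(Wx,W'x)$ on $E^\perp$ has $2d$ singular values that are at least $1/2$. Then some $x\in\B$ satisfies $Wx=u_0$ and $W'x=-u_0$.

The two objectives rank $x$ and $-x$ in opposite orders, each with a gap of $2H$. No model is successful for both. By Jensen's inequality, the squared probability of success is at most $e^{-2cD}$.

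(b) Treat $\hat x$ as one more observation. Then $D\|W\hat x\|^2$ is stochastically dominated by a $\chi^2$ variable with $d(k+1)$ degrees of freedom, and (G1) applies.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $m\ge1$ be an integer, $q=(\Lambda/64)^{1/m}\ge C$ and $D\ge Cd\log q$. If $\eps<(4m+2)\eta$, then
\[
\Nad(D)\ \ge\ \frac{c\,D}{d\log q}\left(\frac{q}{100\sqrt{\log q}}\right)^{d}.
\]
Under adaptive errors, the same number of queries is needed to find, with probability $2/3$, a single point $\hat x\in\B$ with $f(\hat x)<\min_\B f+(2m+1)\eta$.
\end{theorem}

\begin{proof}
Take $g$ from \eqref{eq:hard}. The evaluator maintains a subspace $E$, initially $\{0\}$, with orthogonal projector $P_E$. Given a query $x$, it computes $\mu=WP_Ex$ and $s=\|x-P_Ex\|/\sqrt D$. If $y(\mu,s)$ is within $\eta$ of $f(x)$, it returns $y(\mu,s)$. Otherwise we call the query a \emph{surprise}; the evaluator returns $f(x)$ and adds $x$ to $E$.

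Let $k=\lfloor c_1D/(d\log q)\rfloor$, with $c_1$ a small constant. We show that a deterministic algorithm with $N\le k/(10ep)$ queries succeeds with probability at most $1/5$ over $W$. Fixing the coins of a randomized algorithm then proves the theorem.

For $I\subseteq\{1,\dots,N\}$, define the \emph{$I$-run} as follows. The queries with index in $I$ are treated as surprises, and all others are answered by $y(\mu,s)$, whether or not this is legal. The $I$-run depends on $W$ only through the vectors $Wx_i$ with $i\in I$. Given those observed so far, $Wx$ has law $\N(\mu,s^2I)$ at the next query. By Lemma~\ref{lem:window}, all indices in $I$ are true surprises of the $I$-run with probability at most $p^{|I|}$.

If the first $k$ surprises of the actual run form the set $I$, then the actual run and the $I$-run agree up to the last of them. Hence
\[
\Prob[\text{at least $k$ surprises}]\le\binom Nkp^k\le(eNp/k)^k\le1/10.
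\]
Otherwise the actual run is an $I$-run with $|I|<k$. The number of such sets is at most $p^{-k}(1+p)^N\le(e/p)^k\le q^{dk}\le e^{c_1D}$.

By Lemma~\ref{lem:few}(a), each $I$-run returns a successful model with probability at most $e^{-cD}$. For the second task, success requires $f(\hat x)<0$, hence $\|W\hat x\|>1/8$, and Lemma~\ref{lem:few}(b) applies. A union bound completes the proof.
\end{proof}

\begin{remark}
For fixed $d$, the theorem shows that a cost of $D$ times a power of $\log\Lambda$, for large $D$, requires $\eps/\eta$ to be at least of order $\log\Lambda/\log\log\Lambda$. So for adaptive errors, the exponent $3/2$ in Theorem~\ref{thm:alg} cannot be lowered below $1$.
\end{remark}

\begin{corollary}\label{cor:exact}
If $\eta=0$, $\eps<1/8$ and $D\ge Cd$, then $\Nst(D)\ge\max\{D/10,\ \frac23(4\eps)^{-d}-1\}$.
\end{corollary}

\begin{proof}
For the first bound, apply Lemma~\ref{lem:few}(a) with $\psi(t)=\frac12\max\{0,\frac18-t\}$ in the definition of $g$.

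The second is classical \cite{NY}. Fix $U$, take $n\ge(4\eps)^{-d}$ points $u_j$ of the unit ball that are $4\eps$-separated, and let $g_j(u)=\min\{0,\|u-u_j\|-2\eps\}$. A query has a nonzero value for at most one $j$, and a model is successful for at most one $j$. So a deterministic algorithm with $N$ queries succeeds for at most $N+1$ indices.
\end{proof}

\section{A matching upper bound for adaptive errors}\label{sec:upper}

We now show that the terraces in \eqref{eq:hard} are the worst case. The strategy keeps making any query whose answer is informative about $f$. When no such query is left, $f$ can change by only about $2\eta$ from one scale to the next.

\begin{theorem}\label{thm:upper}
Fix $d$, an integer $m\ge2$ and $\alpha>4m-2$, and let $\eps=\alpha\eta$. For all sufficiently large $\Lambda$ and all $D\ge d$,
\[
\Nad(D)\le C_{d,m,\alpha}\,D\,\Lambda^{d/m}(\log\Lambda)^{d+2}+C_{d,m,\alpha,\Lambda}.
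\]
\end{theorem}

In this section, constants may depend on $d,m,\alpha$. Let $\gamma=\kappa\eta$ for a small constant $\kappa$, and put
\[
K=\log\Lambda,\quad q=(K^2/\gamma)^{1/m},\quad s_j=q^j\gamma/K,\quad p=q^{-d}/K,\quad\delta=\Lambda^{-2d-4}.
\]
Thus $s_m=K$, and $p\ge\Lambda^{-d}$ for large $\Lambda$. A quantity is \emph{negligible} if it is eventually smaller than every power of $1/\Lambda$, uniformly in $D$.

\subsection{Reduction to a prior distribution}

Subtract the answer to an initial query at $0$, so that $|f(0)|\le\eta$. Round later answers to $\gamma\mathbb Z$. An \emph{instance} consists of $U$, $g$, and a map that assigns to each finite sequence of queries an answer in $\gamma\mathbb Z$ within $\eta+\gamma$ of $f$ at the last query. By the Arzel\`a--Ascoli and Tychonoff theorems, the instances form a compact Hausdorff space.

A deterministic algorithm with $N$ queries is a finite decision tree. The instances on which it achieves $\sup_\B|\hat f-f|<\eps/2$ form an open set. Its success probability is therefore a lower semicontinuous affine function on the compact convex set of Radon priors.

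Fan's minimax theorem \cite{Fan} states that $\min_\pi\sup_a\Phi(\pi,a)=\sup_a\min_\pi\Phi(\pi,a)$ if $\pi$ ranges over a compact Hausdorff space, and $\Phi$ is lower semicontinuous and convex in $\pi$ and concave in $a$. We apply it with $a$ a finite mixture of trees. It then suffices to give, for each prior, a deterministic algorithm that succeeds with probability $0.9$.

\subsection{The strategy}

Fix a prior, and let $\pi$ denote the current posterior. Write $Y_x$ for the answer that a next query at $x$ would receive, and $I(\cdot\,;\cdot)$ for mutual information under $\pi$.

Let $\theta=\gamma/K^3$. Choose $\bar U$ from a fixed net, within Frobenius distance $\theta$ of $U$. Choose a $1$-Lipschitz $\bar g$ from a fixed net, within $\gamma$ of $g$ on the ball of radius $K^3$. The \emph{coarse objective} $\bar f(x)=\bar g(\bar U^Tx)$ has entropy at most $CD\log\Lambda+C_\Lambda$. Moreover,
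\begin{equation}\label{eq:coarse}
|f(x)-\bar f(x)|\le2\gamma\quad\text{if}\quad\|(U-\bar U)^Tx\|\le\gamma\ \text{ and }\ \|U^Tx\|\le K^3.
\end{equation}

The algorithm works in phases. Each phase has a subspace $V$, initially $\{0\}$. Let $P$ be the orthogonal projector onto $V^\perp$, and $Q$ the (unknown) one onto $\range(PU)$. Then $U^Tw=U^TQw$ for $w\in V^\perp$.

At the start of a phase, choose $M=\lceil\Lambda^{d+1}\rceil$ vectors $w_i\in V^\perp$ such that the following event $\mathcal G$ fails with negligible probability under $\pi$:
\begin{itemize}
\item every point of the unit ball of $\range(Q)$ is within $\gamma$ of some $Qw_i$;
\item $\|Qw_i\|\le K$ and $\|(U-\bar U)^Tw_i\|\le K\theta$ for all $i$.
\end{itemize}
For each fixed $U$, independent draws from $\N(0,P)$ fail with negligible probability. So a deterministic choice exists.

Fix a minimal $\gamma$-net of $\B\cap V$. For $v$ in this net, the points $z=v+w_i$ are the \emph{anchors over $v$}. Let $\mathcal E$ be the list of all events $\{f(z)\le a\}$ and $\{f(z)\ge a\}$, with $z$ an anchor and $a\in\gamma\mathbb Z\cap[-3,3]$. Let $T$ be the vector of their indicators.

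\medskip\noindent\textbf{Algorithm 2.} Repeatedly apply the first rule that is available.
\begin{enumerate}
\item If some unit vector $w\in V^\perp$ has $\E_\pi\|U^Tw\|^2>\delta$, add $w$ to $V$ and start a new phase.
\item If some $x$ has $I(\bar f;Y_x)>p$ or $I(T;Y_x)>p^2/(100|\mathcal E|)$, query $x$.
\item Stop.
\end{enumerate}

The vectors added by Rule 1 are orthonormal, so $\sum_w\|U^Tw\|^2\le d$. Their expected number is thus at most $d/\delta$. We give up if $\dim V$ exceeds $100d/\delta$. This bounds $|\mathcal E|$ independently of $D$.

By the chain rule, the total expected information gained about a variable is at most its entropy. The expected number of queries prompted by $\bar f$ is therefore at most $(CD\log\Lambda+C_\Lambda)/p$. The expected number prompted by $T$ is at most $100|\mathcal E|^2/p^2$ per phase. We also give up after $100$ times the resulting bound. Since $1/p\le C\Lambda^{d/m}K^{d+1}$, this gives the count in Theorem~\ref{thm:upper}.

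The number of phases is polynomial in $\Lambda$. By a union bound and Markov's inequality, with probability at least $0.97$ the algorithm reaches Rule 3 and $\pi(\mathcal G^c)$ is still negligible. We assume from now on that this has happened.

\subsection{The final posterior}

Call $E\in\mathcal E$ \emph{likely} if $\pi(E)\ge1/(100|\mathcal E|)$. Call $x$ \emph{accurate} if $\pi[|f(x)-\bar f(x)|>2\gamma]\le p$. Put $\eta'=\eta+5\gamma$ and $h=2\eta'+3\gamma$.

\begin{lemma}\label{lem:point}
Let $x$ be accurate.
\begin{enumerate}[label=(\alph*)]
\item There is a number $y$ with $\pi[|f(x)-y|>\eta']\le5p$.
\item For every likely $E$ and every $a\in\R$, we have $\pi[f(x)\le a\mid E]\cdot\pi[f(x)>a+2\eta']\le6p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y'$ have the law of $Y_x$ and be independent of the instance. Put $\beta=\Prob[|\bar f(x)-Y'|>\eta+3\gamma]$. With $Y_x$ in place of $Y'$, this event has probability at most $p$. The Donsker--Varadhan inequality, applied to minus its indicator, gives
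\[
p\ge I(\bar f;Y_x)\ge-p-\log\big(1-(1-e^{-1})\beta\big)\ge-p+\beta/2.
\]
Hence
\begin{equation}\label{eq:indep}
\Prob[|f(x)-Y'|>\eta']\le5p,
\end{equation}
and (a) follows by fixing $Y'$.

For (b), note that $\pi(E)$ times the relative entropy of the law of $Y_x$ given $E$, with respect to the law of $Y_x$, is at most $I(T;Y_x)$. By Pinsker's inequality, the two laws are within $p$ in total variation. So $\Prob[Y'\le a+\eta']\ge\pi[f(x)\le a\mid E]-p$. Multiply by $\pi[f(x)>a+2\eta']$ and use \eqref{eq:indep}.
\end{proof}

Let $\xi\sim\N(0,P)$ be independent of $f\sim\pi$, and let $\mu_{z,s}$ be the law of $f(z+s\xi)$.

\begin{lemma}\label{lem:self}
Let $z$ be an anchor or a net point, let $s\le K$, and fix $a,b\in\R$. Outside a negligible set of $\xi$, the point $x=z+s\xi$ is accurate and
\begin{equation}\label{eq:self}
\pi[f(x)\le a+\gamma]\ge\mu_{z,s}(-\infty,a]-p,\qquad\pi[f(x)\ge b-\gamma]\ge\mu_{z,s}[b,\infty)-p.
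\end{equation}
Consequently, if $\mu_{z,s}$ gives mass greater than $6p$ to both $(-\infty,a]$ and $[b,\infty)$, then $b-a<h$.
\end{lemma}

\begin{proof}
Outside a negligible set of pairs $(f,\xi)$, the event $\mathcal G$ holds, $\|U^T\xi\|\le K$ and $\|(U-\bar U)^T\xi\|\le K\theta$. Then \eqref{eq:coarse} applies, since $1+K+K^2\le K^3$. Markov's inequality gives accuracy.

Let $\varphi$ be a $(1/\gamma)$-Lipschitz function between the indicators of $(-\infty,a]$ and $(-\infty,a+\gamma]$. Rule 1 is not available, so $\xi\mapsto\E_\pi\varphi(f(z+s\xi))$ is Lipschitz on $V^\perp$ with constant $s\sqrt\delta/\gamma\le p/K$. Now (G1) gives the first inequality in \eqref{eq:self}. The second is symmetric.

For the last claim, choose $\xi$ outside the negligible set. The events $\{f(x)\le a+\gamma\}$ and $\{f(x)\ge b-\gamma\}$ each have posterior probability above $5p$. By Lemma~\ref{lem:point}(a), $b-a\le2\eta'+2\gamma<h$.
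\end{proof}

\begin{lemma}\label{lem:chain}
Let $z,z'$ be anchors over the same point $v$. If $\{f(z)\le a\}$ and $\{f(z')\ge b\}$ are likely, then $b-a\le(2m-1)h$.
\end{lemma}

\begin{proof}
For fixed $f$, the value $f(z+s\xi)$ depends on $\xi$ only through $Q\xi$, a standard Gaussian vector in at most $d$ dimensions. By (G4), an event concerning this value loses at most a factor $q^{-d}=Kp$ in probability when $s_j$ is replaced by $s_{j+1}$. We prove by induction that
\begin{equation}\label{eq:median}
\mu_{z,s_j}(-\infty,a+jh]\ge1/2,\qquad j=1,\dots,m-1.
\end{equation}

Let $E=\{f(z)\le a\}$. On $E$, we have $f(z+s_0\xi)\le a+\gamma$ with probability at least $1/2$ over $\xi$. For $x=z+s_1\xi$, it follows that $\E_\xi\,\pi[f(x)\le a+\gamma\mid E]\ge Kp/2$. So this conditional probability is at least $Kp/4$ on a set of $\xi$ of measure at least $Kp/4$, which is not negligible.

Choose $\xi$ in this set for which Lemma~\ref{lem:self} holds with upper threshold $a+h$. By \eqref{eq:self} and Lemma~\ref{lem:point}(b),
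\[
\mu_{z,s_1}[a+h,\infty)\le\pi[f(x)>a+\gamma+2\eta']+p\le24/K+p\le1/2.
\]
This proves \eqref{eq:median} for $j=1$. If it holds for $j$, then $\mu_{z,s_{j+1}}(-\infty,a+jh]\ge Kp/2>6p$. Lemma~\ref{lem:self} gives $\mu_{z,s_{j+1}}[a+(j+1)h,\infty)\le6p$, which completes the induction.

At the last scale we also move the centre from $z$ to $v$. On $\mathcal G$ we have $\|Q(z-v)\|\le K=s_m$, so (G4) bounds the density ratio by $3q^d$. Therefore
\[
\mu_{v,s_m}(-\infty,a+(m-1)h]\ge\frac{1/2-\pi(\mathcal G^c)}{3q^d}>6p.
\]
Symmetrically, $\mu_{v,s_m}[b-(m-1)h,\infty)>6p$. One more application of Lemma~\ref{lem:self} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For each net point $v$, let $a(v)$ be the least $a$ such that $\{f(z)\le a\}$ is likely for some anchor $z$ over $v$. Let $b(v)$ be the greatest $b$ such that $\{f(z)\ge b\}$ is likely for some such anchor. Define $\hat f(x)=(a(v)+b(v))/2$, where $v$ is the net point nearest to $x-Px$.

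With posterior probability at least $0.98$, the event $\mathcal G$ holds and every event of $\mathcal E$ that occurs is likely. Assume this, and let $x\in\B$. Choose $i$ with $\|Qw_i-Qx\|\le\gamma$, and put $z=v+w_i$. Then $|f(x)-f(z)|\le2\gamma$ and $|f(z)|\le2$.

Rounding $f(z)$ up and down to $\gamma\mathbb Z$ gives two events of $\mathcal E$ that occur. So $a(v)$ and $b(v)$ are well defined, and $a(v)-3\gamma\le f(x)\le b(v)+3\gamma$. By Lemma~\ref{lem:chain},
\[
|f(x)-\hat f(x)|\le(2m-1)(\eta+6.5\gamma)+3\gamma<\eps/2
\]
if $\kappa$ is small. The overall probability of success is at least $0.97\cdot0.98>0.9$.
\end{proof}

Theorems~\ref{thm:static}, \ref{thm:lower} and~\ref{thm:upper} together determine both exponents.

\begin{corollary}
Fix $d$, an integer $m\ge2$ and $\eps/\eta\in(4m-2,4m+2)$. As $\Lambda\to\infty$,
\[
\limsup_{D\to\infty}\frac{\Nst(D)}{D}=O(\log^{11}\Lambda),\qquad\limsup_{D\to\infty}\frac{\Nad(D)}{D}=\Lambda^{d/m}(\log\Lambda)^{\pm O(1)}.
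\]
The second estimate also holds for the lower limit.
\end{corollary}

\paragraph{Concluding comments.}
Several questions remain open.
\begin{itemize}
\item We have no matching upper bound for $\eps\le6\eta$, nor, under adaptive errors, at the thresholds $\eps=(4m+2)\eta$.
\item Suppose that only a minimizer over $\B$ is wanted, rather than a model for all feasible sets. In the range of the last corollary, our results place the adaptive exponent between $d/(2m+1)$ and $d/m$.
\item The terms independent of $D$ in Theorems~\ref{thm:static} and~\ref{thm:upper} are far from polynomial in $\Lambda$, and Algorithm 2 needs exact posterior computations. We do not know whether the same costs per dimension can be attained efficiently.
\end{itemize}

\end{document}
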